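# Convergence in the Estimation of the Distribution of Random Parameters in Abstract Parabolic Systems: A Proof by One Energy Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the approximation theorem of Sirlanci, Luczak, Fairbairn, Kang, Pan, Yu and Rosen for least squares estimation of the distribution of random parameters in a parabolic system with unbounded input and output. The setting is theirs. The forms are uniformly bounded, coercive and measurable in the random parameter, and the initial state is zero. The densities range over a compact continuous family and are bounded above and below on their supports. The Galerkin spaces are asymptotically dense, and are either fixed or move continuously with the unknown parameters. The theorem states that the approximating estimation problems have solutions, and that a subsequence of these converges to a solution of the original problem. We multiply the state by the square root of the density, which turns every model into one fixed equation posed on a varying subspace. One energy estimate and weak compactness then give the result. No resolvent convergence, Trotter–Kato theorem or contour integral is needed.

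## 1. Introduction

A transdermal biosensor measures the ethanol that has diffused from the blood to the surface of the skin. The coefficients of this diffusion change with the wearer, the device and the surroundings. Sirlanci et al. [11] therefore treat them as a random vector $q$ with density $f_\rho$, and choose $\rho$ so that the expected output best fits pooled data in the least squares sense. The state is infinite dimensional, so in practice the cost $J(\rho)$ is replaced by a Galerkin approximation $J^N(\rho)$.

The main theorem of [11], Theorem 4.1 there, justifies this replacement: each $J^N$ has a minimizer, and a subsequence of the minimizers converges to a minimizer of $J$. This is the theorem we reprove. The statistical consistency result in [11, Section 5] is a separate statement and is not treated here.

There are two obstacles. First, the state spaces depend on $\rho$, through both the density and its support. Second, the input and output may act on the boundary, and the output is sampled at fixed times. Thus neither convergence in the norm of the state space nor mean square convergence in time is enough.

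For the proof, [11] refers to [12,13]; the argument is outlined in [11, Section 4] and [14, Section 4]. It introduces maps between the varying state spaces, bounds the approximating semigroups uniformly, proves convergence of their resolvents, and applies a Trotter–Kato theorem for varying spaces [2]. One must then pass from the semigroups to the unbounded input and output. The later nonparametric theory of Asserian, Luczak and Rosen [1] concerns a different discretization and also uses the Trotter–Kato theorem. For a single form, Chill and ter Elst [4, Theorem 3.7] give a short proof of Galerkin convergence through resolvents and analytic semigroups. That result concerns increasing subspaces, with data and convergence in the state space, so it does not remove either obstacle.

Our proof rests on two observations.

1. Multiplication by $\sqrt{f_\rho}$ removes $\rho$ from the inner product and from the form. The parameter survives only in a subspace and in the input and output vectors.
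2. The outputs are linear functionals of the step response $x$, so weak convergence of $x(t)$ in the energy space suffices. The function $t\dot x$ satisfies an equation of the same kind as $x$. One energy estimate therefore bounds both, and this gives weak compactness at every $t>0$.

The tools are classical. Passing to the limit in Galerkin equations by energy estimates and weak compactness is the method of Lions [5]. Time weights in energy estimates are a standard way to capture parabolic smoothing; see Luskin and Rannacher [6]. The convergence of subspaces that we use is Mosco's [7]; see [8] for its use in parabolic problems on varying domains. The square root of a density is familiar from the Hellinger distance, and we use Scheffé's argument [9] for its convergence. The last step, from costs to minimizers, is the usual one ([3], [13, Theorem 2.1]). Our contribution is the reduction that makes these tools sufficient.

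The paper is organized as follows. Section 2 describes the model. Section 3 introduces the random parameters and the change of variables. Section 4 contains the theorem and its proof. There we also make explicit two conventions that are tacit in the statement in [11], compactness of the feasible set and regular dependence of the Galerkin spaces on $\rho$, and show that neither can simply be omitted. Section 5 verifies all the hypotheses for the scheme used in [11], and Section 6 contains some closing remarks.

We write $L_2(\Omega;X)$ and $H^1(0,T;X)$ for the Bochner and Sobolev spaces with values in a Hilbert space $X$, and recall that $H^1(0,T;X)$ embeds continuously in $C([0,T];X)$. A dot denotes a time derivative, $\rightharpoonup$ denotes weak convergence, and $\chi_S$ is the indicator of a set $S$.

## 2. The Diffusion Model and its Abstract Formulation

In dimensionless variables the biosensor model is

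$$\varphi_t=q_1\varphi_{\eta\eta}\quad(0<\eta<1),\qquad q_1\varphi_\eta(t,0)=\varphi(t,0),\qquad q_1\varphi_\eta(t,1)=q_2u(t), \tag{2.1}$$

with $\varphi(0,\cdot)=0$. The input $u$ is the blood alcohol concentration, and the output $y(t)=\varphi(t,0)$ is the sensor reading.

The theorem concerns a general class of such systems. Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple of real separable Hilbert spaces, with norms $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$. The symbol $\langle\cdot,\cdot\rangle$ denotes both the inner product of $H$ and the duality pairing that extends it. Let $Q=[\bar\alpha,\bar\beta]^p$. For $q\in Q$ let $a(q;\cdot,\cdot)$ be a bilinear form on $V$, not necessarily symmetric. We assume that there are constants $\alpha_0,\mu_0>0$ and $\lambda_0\ge0$, independent of $q$, such that for all $\phi,\psi\in V$:

i. (Boundedness) $|a(q;\phi,\psi)|\le\alpha_0\|\phi\|\,\|\psi\|$.

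ii. (Coercivity) $a(q;\psi,\psi)+\lambda_0|\psi|^2\ge\mu_0\|\psi\|^2$.

iii. (Measurability) The map $q\mapsto a(q;\phi,\psi)$ is measurable.

Let $b,c\in L_2(Q;V^*)$; this includes the bounded measurable $b,c$ of [11]. The system with parameter $q$ is

$$\langle\dot\varphi,\psi\rangle+a(q;\varphi,\psi)=\langle b(q),\psi\rangle u\quad(\psi\in V),\qquad \varphi(0)=0,\qquad y=\langle c(q),\varphi\rangle .$$

## 3. Systems with Random Parameters as Restrictions of a Single Equation

Let $\mathcal R$ be a nonempty compact set of feasible parameters. In [11] its elements are triples $\rho=(\vec a,\vec b,\theta)$, where the box $\prod_i[a_i,b_i]\subset Q$ carries the distribution and $\theta$ determines its shape. For $\rho\in\mathcal R$ let $\pi(\rho)$ be a probability measure on $Q$ with density $f_\rho$, and put $S_\rho=\{f_\rho>0\}$. We assume:

iv. If $\rho_n\to\rho$ in $\mathcal R$, then $f_{\rho_n}\to f_\rho$ almost everywhere on $S_\rho$.

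v. There are constants $\gamma,\delta>0$ such that, for every $\rho$, we have $\gamma\le f_\rho\le\delta$ almost everywhere on $S_\rho$.

The population model of [11], which builds on [10], is set in $\mathcal V_\rho=L^2_{\pi(\rho)}(Q;V)$ and $\mathcal H_\rho=L^2_{\pi(\rho)}(Q;H)$. Define $\mathcal A:\mathcal V_\rho\to\mathcal V_\rho^*$ and $\mathcal B,\mathcal C\in\mathcal V_\rho^*$ by

$$(\mathcal Av)(w)=-\int_Q a(q;v,w)f_\rho\,dq,\qquad \mathcal B(w)=\int_Q\langle b,w\rangle f_\rho\,dq,\qquad \mathcal Cw=\int_Q\langle c,w\rangle f_\rho\,dq. \tag{3.1}$$

The definition of the model uses the standard generation theorem [15]: under (i) and (ii), $\mathcal A$ generates a strongly continuous semigroup on $\mathcal V_\rho^*$, its domain is $\mathcal V_\rho$, and its graph norm is equivalent to the norm of $\mathcal V_\rho$. For a sampling time $\tau>0$ the model is

$$x_{j+1}=e^{\mathcal A\tau}x_j+\Big(\int_0^\tau e^{\mathcal Ar}\mathcal B\,dr\Big)u_j,\qquad x_0=0,\qquad y_j=\mathcal Cx_j. \tag{3.2}$$

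Put $X(t)=\int_0^te^{\mathcal Ar}\mathcal B\,dr$ and $s(t;\rho)=\mathcal CX(t)$, so that $s(0;\rho)=0$. Solving the recurrence gives

$$y_j=\sum_{k=0}^{j-1}\big[s((j-k)\tau;\rho)-s((j-k-1)\tau;\rho)\big]u_k. \tag{3.3}$$

The identity $\mathcal AX(t)=e^{\mathcal At}\mathcal B-\mathcal B$ shows that $X$ is continuous with values in $\mathcal V_\rho$. Integrating it gives

$$X(t)-\mathcal A\int_0^tX(r)\,dr=t\mathcal B. \tag{3.4}$$

We make no further use of semigroup theory.

Now let $\mathcal V=L_2(Q;V)$, $\mathcal H=L_2(Q;H)$ and $\mathcal V^*=L_2(Q;V^*)$, all taken with respect to *Lebesgue* measure. We keep the symbols $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle$ for these spaces. The form

$$\mathfrak a(v,w)=\int_Qa(q;v(q),w(q))\,dq$$

satisfies (i) and (ii) on $\mathcal V$ and does not depend on $\rho$. Fix $T>0$.

**Definition 3.1** Let $W$ be a closed subspace of $\mathcal V$ and let $\beta\in\mathcal V^*$. A *step response* for $(W,\beta)$ is a function $x\in L_2(0,T;W)$, continuous on $(0,T]$, such that

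$$\langle x(t),w\rangle+\mathfrak a\Big(\int_0^tx(r)\,dr,\;w\Big)=t\langle\beta,w\rangle,\qquad w\in W,\quad 0<t\le T. \tag{3.5}$$

Put $g_\rho=\sqrt{f_\rho}$. The map $v\mapsto g_\rho v$ is an isometry of $\mathcal V_\rho$ onto

$$W(\rho)=\{w\in\mathcal V:\ w=0\text{ a.e. outside }S_\rho\}.$$

In the inner product of $\mathcal H_\rho$ and in each integral in (3.1), write $f_\rho=g_\rho g_\rho$ and give one factor to each argument. Then (3.4) becomes (3.5). That is,

$$x=g_\rho X\ \text{ is a step response for }(W(\rho),g_\rho b),\qquad s(t;\rho)=\langle g_\rho c,x(t)\rangle. \tag{3.6}$$

## 4. Finite Dimensional Approximation and Convergence

Let $\nu$ data sets be given, with inputs $\tilde u_i=\{\tilde u_{i,j}\}_{j=0}^{L_i-1}$ and outputs $\{\tilde y_{i,j}\}_{j=0}^{L_i}$, and take $T\ge\tau\max_iL_i$. The estimation problem is:

$(\mathcal P)$ Minimize over $\mathcal R$ the cost

$$J(\rho)=\sum_{i=1}^\nu\sum_{j=0}^{L_i}|y_j(\tilde u_i,\rho)-\tilde y_{i,j}|^2,$$

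where $y_j(\tilde u_i,\rho)$ is the output of (3.2) for the input $\tilde u_i$. ∎

For each $N$ and $\rho$ let $\mathcal U^N(\rho)$ be a finite dimensional subspace of $\mathcal V_\rho$. The Galerkin operators $\mathcal A^N,\mathcal B^N,\mathcal C^N$ are defined by (3.1) with $v,w\in\mathcal U^N(\rho)$, this space being identified with its dual through the inner product of $\mathcal H_\rho$. The approximating problems are:

$(\mathcal P_N)$ Minimize over $\mathcal R$ the cost $J^N$, defined like $J$ but with $\mathcal A^N,\mathcal B^N,\mathcal C^N$ in (3.2). ∎

The computations of Section 3 apply to these operators unchanged. The approximate outputs are given by (3.3) with $s$ replaced by a function $s^N$, and $s^N$ is given by (3.6) with $W(\rho)$ replaced by

$$W^N(\rho)=g_\rho\,\mathcal U^N(\rho)\subset W(\rho).$$

To speak of minimizing $J^N$ one must say how $\mathcal U^N(\rho)$ depends on $\rho$. We allow both moving and fixed meshes. By a *Galerkin scheme* we mean that for each $N$ there are $\psi_1(\rho),\dots,\psi_K(\rho)\in\mathcal V$ whose classes in $\mathcal V_\rho$ span $\mathcal U^N(\rho)$, and that one of the following holds:

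- (Moving mesh) The maps $\psi_k:\mathcal R\to\mathcal V$ are continuous, and for each $\rho$ the $\psi_k(\rho)$ are linearly independent in $\mathcal V_\rho$.
- (Fixed mesh) The $\psi_k$ do not depend on $\rho$. The dimension of $\mathcal U^N(\rho)$ may then vary with $\rho$.

The scheme in [11] is of the first kind. The approximation hypothesis is:

vi. For every $v\in\mathcal V$ and every convergent sequence $\{\rho_N\}$ in $\mathcal R$, the distance in $\mathcal V_{\rho_N}$ from $v$ to $\mathcal U^N(\rho_N)$ tends to zero.

Hypothesis (vi) of [11] asks that $\|\mathcal P^Nv-v\|_{\mathcal V_{\rho_N}}\to0$, where $\mathcal P^N$ is the $\mathcal H_{\rho_N}$-orthogonal projection onto $\mathcal U^N(\rho_N)$, and so it implies ours. (The function is written $v^N$ there. We read it as one function viewed in each space $\mathcal V_{\rho_N}$, since the condition always fails for a sequence of unit vectors orthogonal to $\mathcal U^N(\rho_N)$.)

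We begin with the energy estimate.

**Lemma 4.1** Assume (i)–(iii). Let $W\subset\mathcal V$ be a closed subspace and let $h\in L_2(0,T;\mathcal V^*)$. Suppose that $z\in H^1(0,T;W)$, that $z(0)=0$, and that for almost every $t$

$$\langle\dot z,w\rangle+\mathfrak a(z,w)=\langle h,w\rangle,\qquad w\in W.$$

Then $\|z\|_{L_2(0,T;\mathcal V)}\le\mu_0^{-1}e^{\lambda_0T}\|h\|_{L_2(0,T;\mathcal V^*)}$. In particular, step responses are unique.

**Proof** Take $w=z(t)$. By (ii) and the inequality $2\langle h,z\rangle\le\mu_0^{-1}\|h\|_*^2+\mu_0\|z\|^2$,

$$\frac{d}{dt}|z|^2+\mu_0\|z\|^2\le2\lambda_0|z|^2+\mu_0^{-1}\|h\|_*^2 .$$

Multiplying by $e^{-2\lambda_0t}$ and integrating over $[0,T]$ gives the estimate. If $x$ and $\tilde x$ are step responses for the same pair, apply it to $z(t)=\int_0^t(x-\tilde x)\,dr$ with $h=0$. ∎

For closed subspaces of $\mathcal V$ we write $W_n\to W$ if Mosco's two conditions hold:

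(M1) Every $w\in W$ is the strong limit of a sequence $w_n\in W_n$.

(M2) If $w_n\in W_n$ and $w_n\rightharpoonup w$ along a subsequence, then $w\in W$.

**Lemma 4.2** Assume (i)–(iii). Let $W_n\to W$ with each $W_n$ finite dimensional, and let $\beta_n\to\beta$ in $\mathcal V^*$. If $x_n$ and $x$ are step responses for $(W_n,\beta_n)$ and $(W,\beta)$, then $x_n(t)\rightharpoonup x(t)$ in $\mathcal V$ for every $t\in(0,T]$.

**Proof** By uniqueness, $x_n$ is the smooth solution of the linear ordinary differential equation

$$\langle\dot x_n,w\rangle+\mathfrak a(x_n,w)=\langle\beta_n,w\rangle\quad(w\in W_n),\qquad x_n(0)=0. \tag{4.1}$$

By Lemma 4.1, $\{x_n\}$ is bounded in $L_2(0,T;\mathcal V)$. Differentiating (4.1) gives $\langle\ddot x_n,w\rangle+\mathfrak a(\dot x_n,w)=0$. Hence $z_n=t\dot x_n$ vanishes at $t=0$ and satisfies

$$\langle\dot z_n,w\rangle+\mathfrak a(z_n,w)=\langle\dot x_n,w\rangle=\langle\beta_n,w\rangle-\mathfrak a(x_n,w),\qquad w\in W_n. \tag{4.2}$$

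By (i), the functionals $\beta_n-\mathfrak a(x_n,\cdot)$ are bounded in $L_2(0,T;\mathcal V^*)$, so Lemma 4.1 also bounds $\{z_n\}$ in $L_2(0,T;\mathcal V)$. Since $\frac{d}{dt}(tx_n)=x_n+z_n$, the sequence $\{tx_n\}$ is bounded in $H^1(0,T;\mathcal V)$.

Every subsequence therefore has a further subsequence along which $x_n\rightharpoonup\xi$ in $L_2(0,T;\mathcal V)$ and $tx_n\rightharpoonup t\xi$ in $H^1(0,T;\mathcal V)$, for some $\xi$. This $\xi$ is continuous on $(0,T]$. Evaluation at a point is a bounded linear map on $H^1$, and integration is one on $L_2$. So for each $t\in(0,T]$,

$$x_n(t)\rightharpoonup\xi(t),\qquad\int_0^tx_n\,dr\rightharpoonup\int_0^t\xi\,dr\qquad\text{in }\mathcal V.$$

By (M2), $\xi(t)\in W$. Given $w\in W$, choose $w_n\to w$ as in (M1), test equation (3.5) for $x_n$ with $w_n$, and pass to the limit. This shows that $\xi$ is a step response for $(W,\beta)$, so $\xi=x$. The limit does not depend on the subsequence, and hence the whole sequence converges. ∎

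**Lemma 4.3** Assume (iv) and (v), and let $\rho_n\to\rho$ in $\mathcal R$.

(a) For every $v$ in $\mathcal V$ or in $\mathcal V^*$, we have $g_{\rho_n}v\to g_\rho v$ in that space.

(b) If $w_n\in W(\rho_n)$ and $w_n\rightharpoonup w$ in $\mathcal V$, then $w\in W(\rho)$.

**Proof** The densities have integral one, so by (iv) and dominated convergence

$$\varepsilon_n:=\int_Q|f_{\rho_n}-f_\rho|\,dq=2\int_{S_\rho}(f_\rho-f_{\rho_n})^+\,dq\to0 .$$

Since $|g_{\rho_n}-g_\rho|^2\le|f_{\rho_n}-f_\rho|$, assertion (a) holds for bounded $v$. It extends to all $v$ by density, because $|g_{\rho_n}-g_\rho|\le\sqrt\delta$.

For (b), the set $E_n=S_{\rho_n}\setminus S_\rho$ has measure at most $\varepsilon_n/\gamma$, so $\|\chi_{E_n}w\|\to0$. Since $\{w_n\}$ is bounded,

$$\|\chi_{Q\setminus S_\rho}w\|^2=\lim_n\,(w_n,\chi_{Q\setminus S_\rho}w)_{\mathcal V}=\lim_n\,(w_n,\chi_{E_n}w)_{\mathcal V}=0.\qquad∎$$

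**Theorem 4.1** Let $\mathcal R$ be compact, let the spaces $\mathcal U^N(\rho)$ form a Galerkin scheme, and assume (i)–(v). Then each problem $(\mathcal P_N)$ has a solution $\hat\rho^N$. If (vi) also holds, then every sequence $\{\hat\rho^N\}$ of such solutions has a convergent subsequence, and the limit of every convergent subsequence solves $(\mathcal P)$.

**Proof** *Existence.* Fix $N$ and let $\rho_n\to\rho$. We claim that $W^N(\rho_n)\to W^N(\rho)$. By Lemma 4.3(a) and (v), the spanning vectors $e_{k,n}=g_{\rho_n}\psi_k(\rho_n)$ converge to $e_k=g_\rho\psi_k(\rho)$. This gives (M1).

For (M2), we may assume that $e_1,\dots,e_m$ is a basis of $W^N(\rho)$ and that $e_{k,n}=0$ on $S_\rho$ for $k>m$. For a moving mesh, take $m=K$. For a fixed mesh, replace the $\psi_k$ by a basis of their span whose last members span the subspace of functions vanishing on $S_\rho$. Suppose that $w_n=\sum_k\kappa_{k,n}e_{k,n}\rightharpoonup w$ along a subsequence. Then

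$$(w_n,e_l)_{\mathcal V}=\sum_{k\le m}\kappa_{k,n}(e_{k,n},e_l)_{\mathcal V},\qquad l\le m.$$

The left sides converge, and the matrices on the right tend to an invertible Gram matrix. So for $k\le m$ the coefficients $\kappa_{k,n}$ have limits $\kappa_k$, and $\chi_{S_\rho}w=\sum_{k\le m}\kappa_ke_k$. By Lemma 4.3(b), $w=\chi_{S_\rho}w$. This proves the claim.

By Lemma 4.3(a), $g_{\rho_n}b\to g_\rho b$ and $g_{\rho_n}c\to g_\rho c$ in $\mathcal V^*$. Lemma 4.2 and (3.6) now give $s^N(t;\rho_n)\to s^N(t;\rho)$ for $0<t\le T$. By (3.3), $J^N$ is continuous, so it attains its minimum on $\mathcal R$.

*Convergence.* Assume (vi) and let $\rho_N\to\rho$. We claim that $W^N(\rho_N)\to W(\rho)$. Condition (M2) follows from Lemma 4.3(b). For (M1), the lower bound in (v) lets us write any $w\in W(\rho)$ as $g_\rho v$ with $v\in\mathcal V$. By Lemma 4.3(a) and (vi),

$$\operatorname{dist}_{\mathcal V}\big(w,W^N(\rho_N)\big)\le\|(g_\rho-g_{\rho_N})v\|+\operatorname{dist}_{\mathcal V_{\rho_N}}\big(v,\mathcal U^N(\rho_N)\big)\to0 .$$

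As before, Lemma 4.2 and (3.6) give $s^N(t;\rho_N)\to s(t;\rho)$ for $0<t\le T$. By (3.3),

$$J^N(\rho_N)\to J(\rho)\qquad\text{whenever }\rho_N\to\rho. \tag{4.3}$$

The same holds along subsequences, since the missing terms can be set equal to $\rho$.

By compactness, $\{\hat\rho^N\}$ has a convergent subsequence. If $\hat\rho^{N_j}\to\hat\rho$, then for every $\rho\in\mathcal R$ two applications of (4.3) give

$$J(\hat\rho)=\lim_jJ^{N_j}(\hat\rho^{N_j})\le\lim_jJ^{N_j}(\rho)=J(\rho).$$

Thus $\hat\rho$ solves $(\mathcal P)$. ∎

**Remark 4.1** Compactness of $\mathcal R$ is used in [11, Section 4] and stated in [11, Section 5]. The dependence of $\mathcal U^N$ on $\rho$ is specified there through the construction in Section 6. Without some such conventions the existence assertion is false.

To see this, take $V=H=\mathbb R$, $a=0$, $b=1$, $c(q)=3q$ and $\tau=1$. Let $f_\theta(q)=(1+\theta q)/2$ on $[-1,1]$, and use the single data set $\tilde u_0=1$, $\tilde y_0=0$, $\tilde y_1=\frac12$. If $\mathcal U^N$ consists of the constants, then $J^N(\theta)=(\theta-\frac12)^2$, which has no minimizer on $[0,\frac12)$. Now let $\mathcal R=[0,\frac12]$, but at $\theta=\frac12$ alone replace the constants by the span of $q-\frac16$. At that point $\mathcal B^N=0$ and $J^N=\frac14$, so again there is no minimizer.

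## 5. Application to the Alcohol Biosensor

We check the hypotheses for the scheme of [11, Section 6]. Let $p=2$, $\bar\alpha>0$, $H=L_2(0,1)$ and $V=H^1(0,1)$. The model (2.1) corresponds to

$$a(q;\phi,\psi)=\phi(0)\psi(0)+q_1\int_0^1\phi'\psi'\,d\eta,\qquad\langle b(q),\psi\rangle=q_2\psi(1),\qquad\langle c(q),\psi\rangle=\psi(0).$$

Point evaluations are bounded on $V$. Hence $b$ and $c$ are bounded, and (i)–(iii) hold with $\lambda_0=\mu_0=\bar\alpha$.

Let $f_\rho$ be a bivariate normal density truncated to $S_\rho=[a_1,b_1]\times[a_2,b_2]\subset Q$. Let $\mathcal R$ be a compact set of parameters on which $a_i<b_i$ and the covariance is positive definite. The convergence in (iv) holds at every interior point of $S_\rho$, and (v) follows from compactness.

Divide $S_\rho$ into $m_1m_2$ congruent rectangles and $[0,1]$ into $n$ equal intervals, where $n,m_1,m_2\to\infty$ with $N$. The space $\mathcal U^N(\rho)$ is spanned by the products of the indicators of the rectangles with the linear B-splines on $[0,1]$. These products are linearly independent and depend continuously on $\rho$ in $\mathcal V$. We therefore have a Galerkin scheme with a moving mesh.

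For (vi), put $d_N(v)=\sup_\rho\operatorname{dist}_{\mathcal V_\rho}(v,\mathcal U^N(\rho))$. This is a seminorm, and $d_N(v)\le\sqrt\delta\,\|v\|$. It is thus enough to show that $d_N(v)\to0$ for $v(q)=\zeta(q)\phi$ with $\zeta\in C(Q)$ and $\phi\in V$, since these functions span a dense subspace of $\mathcal V$. Replace $\zeta$ on each rectangle by its value at the center, and replace $\phi$ by its linear spline interpolant $I_n\phi$. Since $\pi(\rho)$ is a probability measure,

$$d_N(\zeta\phi)\le\omega_\zeta(h_N)\|\phi\|+\max_Q|\zeta|\;\|\phi-I_n\phi\|\to0,$$

where $\omega_\zeta$ is the modulus of continuity of $\zeta$ and $h_N=(\bar\beta-\bar\alpha)(m_1^{-1}+m_2^{-1})$. Hence Theorem 4.1 applies.

## 6. Discussion and Concluding Remarks

Both halves of Theorem 4.1 come from Lemma 4.2. The unbounded output is handled by the single identity (4.2), which replaces $\dot x_n$ by $\beta_n-\mathfrak a(x_n,\cdot)$ on the test space. We never need to bound $\dot x_n$ itself in $\mathcal V^*$, and so no stability of the projections $\mathcal P^N$ in the energy norm is required. The proof also uses no symmetry of the forms, no continuity in $q$, and no compactness of the embedding $V\hookrightarrow H$.

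Neither the box shape of the supports nor the finite dimensionality of $\mathcal R$ enters Section 4. Under the same hypotheses, Theorem 4.1 therefore holds for any compact metric space $\mathcal R$, including infinite dimensional families of densities. For complex spaces and sesquilinear forms, one takes real parts in (ii) and in the proof of Lemma 4.1. Like the original theorem, the result gives no rate of convergence.
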